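# On the Complexity of SGDM under Non-uniform Smoothness: A Sharp Momentum Threshold for Separability from Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) separate Adam from stochastic gradient descent with momentum (SGDM) on $(L_0,L_1)$-smooth objectives. Their stochastic lower bound for SGDM rests on an infinite expectation, and they leave a lower bound in probability open. We determine how many iterations SGDM needs to reach an $\varepsilon$-stationary point with constant probability, as a function of its momentum $\beta$. For noise variance $\sigma_0^2$ and initial gap $\Delta$, the answer jumps at $(1-\beta)\sigma_0^2=2\varepsilon^2$. With lighter momentum, the complexity is $\tilde\Theta((L_0\Delta+L_1^2\Delta^2)\sigma_0^2/\varepsilon^4)$, and a single instance forces the quadratic term for all learning rates. With slightly heavier momentum, it is $\Theta((L_0+L_1\varepsilon)\Delta\sigma_0^2/\varepsilon^4+L_1^2\Delta^2/\varepsilon^2)$, which is minimax optimal for small $\varepsilon$. Thus the stochastic separation from Adam is real for every fixed momentum, but disappears for small $\varepsilon$ once the momentum is tuned. Momentum alone, with no clipping or normalization, improves on every learning-rate schedule for SGD by an unbounded factor. The results extend to affine noise variance.

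## 1 Introduction

Adam often trains large models faster than SGDM. Classical worst-case theory cannot account for this, because SGD is already optimal under uniform smoothness and bounded variance (Arjevani et al., 2023). A common response is to adopt the $(L_0,L_1)$-smooth condition of Zhang et al. (2019), which lets the curvature grow with the gradient norm.

Wang et al. (2024), cited below as [W], compare the two methods under this condition and affine noise variance. For small $\varepsilon$, their Theorem 5 states that scalar Adam achieves $\mathbb E\min_{t\le T}\|\nabla f(w_t)\|\le\varepsilon$ with the optimal $T=O(L_0\sigma_0^2\Delta/\varepsilon^4)$. Their Theorem 4 gives an instance on which SGDM has $\mathbb E\|\nabla f(w_t)\|=\infty$ for all $t\ge2$, however it is tuned.

These statements use different criteria, and an infinite expectation may be caused by a very rare event. Indeed, Li et al. (2023) show that SGD converges with probability $1-\delta$, with leading term $L_1^2(\Delta+\sigma_0)^4/(\delta^4\varepsilon^4)$. Section 4.2 of [W] acknowledges that a corresponding lower bound is missing. So the basic question remains: is a typical run of SGDM slower than Adam?

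**Our contributions.** We answer this question by finding the complexity of SGDM as a function of $\beta$. Consider variance at most $\sigma_0^2$, a fixed failure probability, and any fixed margin $\theta\in(0,1/2]$. With the best learning rate, the worst-case number of iterations is

$$
\begin{cases}
\Theta\left(\dfrac{(L_0+L_1\varepsilon)\Delta}{(1-\beta)\varepsilon^2}+\dfrac{L_1^2\Delta^2}{\varepsilon^2}\right)&\text{if }(1-\beta)\sigma_0^2\le2(1-\theta)\varepsilon^2,\\[3mm]
\tilde\Theta\left(\dfrac{(L_0\Delta+L_1^2\Delta^2)\sigma_0^2}{\varepsilon^4}\right)&\text{if }(1-\beta)\sigma_0^2\ge2(1+\theta)\varepsilon^2.
\end{cases}\tag{1}
$$

- **Tuned SGDM matches Adam.** With $1-\beta\approx\varepsilon^2/\sigma_0^2$, plain SGDM attains the guarantee of [W, Theorem 5], under the same assumptions and in the same criterion. We also find its tuned complexity, up to constants, at every noise level.
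- **At fixed momentum the separation is real.** We prove the missing lower bound in probability, on one instance chosen before the hyperparameters. When the $L_1$ term dominates, it is tight up to logarithms, including the factor $1/\delta$. The case $\beta=0$ settles the complexity of SGD in this regime.
- **The threshold has an exact constant.** For $L_0>0$ and small $\varepsilon$, crossing it changes the complexity by a factor of about $1+L_1^2\Delta/L_0$. For $L_0=0$, it changes the rate from $\tilde\Theta(\varepsilon^{-4})$ to $\Theta(\varepsilon^{-3})$.

## 2 Related Works

**Upper bounds under non-uniform smoothness.** Rates linear in $\Delta$ are known for clipping (Zhang et al., 2020), Adam [W], and normalized SGD (Liang and Luo, 2026). All of these methods rescale their steps using observed gradients. For unmodified SGD with only a variance bound, the best result we know is that of Li et al. (2023). Yamada et al. (2026) analyze unmodified SGDM with heavy-tailed noise, assuming a globally Hölder gradient.

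**Lower bounds.** Liang and Luo (2026) show that the minimax complexity under bounded variance, for $L_0>0$, is

$$\Theta\big((1+\sigma_0^2/\varepsilon^2)(L_0+L_1\varepsilon)\Delta/\varepsilon^2\big).\tag{2}$$

Their lower bound applies to all query points with constant probability. For gradient descent, the order $L_1^2\Delta^2/\varepsilon^2$ goes back to Zhang et al. (2019) and Crawshaw et al. (2022), and [W] extends it to momentum. Crawshaw and Liu (2025) obtain the order $L_1^2\Delta^2\sigma_0^2/\varepsilon^4$ for decorrelated AdaGrad-Norm. In their bound for SGD-type methods, the $\varepsilon^{-4}$ term is linear in $\Delta$. Jin et al. (2026) use rare large noise values to separate Adam from SGD in the dependence on $\delta$, under uniform smoothness.

**Analysis of momentum.** Under uniform smoothness, SGDM has the same rate as SGD (Liu et al., 2020). Our Lyapunov function combines the heavy-ball energy, also used in [W], with the idea of tracking the error of the momentum as a gradient estimate (Cutkosky and Mehta, 2020; Gao et al., 2024). Localization by stopping times follows Li et al. (2023) and [W]. Our lower bounds borrow two further ideas: placing noise in fresh coordinates (Drori and Shamir, 2020), and building an objective around a rotating heavy-ball trajectory (Goujaud et al., 2023).

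## 3 Preliminary

**Notations.** We write $G_t=\nabla f(w_t)$, $f^*=\inf f$, and $\mathbb E_t$ for expectation given the history before the $t$-th oracle call. The letters $c,C$ denote positive absolute constants, and a subscript indicates a dependence. A tilde hides logarithmic factors.

**Problem and Algorithm.** We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t=O_f(w_t,z_t)$, where the seeds $z_t$ are i.i.d. SGDM with learning rate $\eta>0$ and momentum $\beta\in[0,1)$ is

$$m_0=0,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad w_{t+1}=w_t-\eta m_t.$$

Put $\gamma=1-\beta$, $\alpha=\eta\gamma$ and $w_0=w_1$. An equivalent form is

$$w_{t+1}-(1+\beta)w_t+\beta w_{t-1}=-\alpha g_t.\tag{3}$$

**Assumptions.** We use the assumptions of [W], and also allow $L_0=0$.

**Assumption 1 ($(L_0,L_1)$-smoothness).** The function $f$ is differentiable and bounded below. For constants $L_0\ge0$ and $L_1>0$, whenever $\|w-w'\|\le1/L_1$,
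$$\|\nabla f(w)-\nabla f(w')\|\le(L_0+L_1\|\nabla f(w)\|)\,\|w-w'\|.$$

**Assumption 2 (Affine noise variance).** For constants $\sigma_0\ge0$ and $\sigma_1\ge1$, we have $\mathbb E_tg_t=G_t$ and $\mathbb E_t\|g_t\|^2\le\sigma_0^2+\sigma_1^2\|G_t\|^2$.

An *instance* is a triple $(f,O_f,w_1)$, in any finite dimension, satisfying both assumptions and $f(w_1)-f^*\le\Delta$. Let $T_\varepsilon=\min\{t:\|G_t\|<\varepsilon\}$. The complexity $\mathcal T_\delta(\beta)$ is the least $T$ for which some $\eta$ gives $\mathbb P(T_\varepsilon>T)\le\delta$ on every instance. Define

$$L_\varepsilon=L_0+L_1\varepsilon,\qquad N=\frac{L_\varepsilon\Delta}{\varepsilon^2},\qquad M=\frac{L_1^2\Delta^2}{\varepsilon^2},$$
$$\rho^2=\sigma_1^2-1,\qquad \kappa=\frac{\sigma_0^2}{\varepsilon^2}+\rho^2,\qquad \mu=\frac{\gamma\kappa}{2}.$$

The noise variance is at most $\sigma_0^2+\rho^2\|G_t\|^2$, which equals $\kappa\varepsilon^2$ at gradient norm $\varepsilon$. We assume $N\ge1$ throughout. (If $N<1/2$, Lemma 1(b) below gives $T_\varepsilon=1$.)

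## 4 Separating the two regimes of SGDM

The following energy balance explains the threshold. On a slope of size $\varepsilon$, SGDM eventually loses $\eta\varepsilon^2$ in function value per step. Meanwhile, the noise adds up to $\eta\gamma\kappa\varepsilon^2/2=\mu\eta\varepsilon^2$ per step to the mean kinetic energy $\frac{\eta}{2\gamma}\|m_t\|^2$. A non-uniformly smooth objective can have steep ramps that turn almost all of this kinetic energy into function value. We therefore call the momentum *heavy* if $\mu<1$ and *light* if $\mu>1$.

### 4.1 Analysis for heavy momentum

**An upper bound for SGDM with heavy momentum.**

**Theorem 1.** Let $\theta\in(0,1/2]$, $\delta\in(0,1]$ and $\mu\le1-\theta$. If
$$\eta\le\frac{\theta}{700}\min\left\{\frac{\gamma}{L_\varepsilon},\frac{\delta}{\sigma_1^2L_1^2\Delta}\right\}\qquad\text{and}\qquad T\ge\frac{4\Delta}{\theta\delta\eta\varepsilon^2},$$
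then $\mathbb P(T_\varepsilon>T)\le\delta$ on every instance. In particular,
$$\mathcal T_\delta(\beta)\le\frac{C}{\theta^2}\left(\frac{N}{\gamma\delta}+\frac{\sigma_1^2M}{\delta^2}\right).$$

The proof is in Appendix B.1.

The curvature on the initial sublevel set can be of order $L_1^2\Delta$. An analysis that tracks $m_t-G_t$ pays this curvature multiplied by $1/\gamma$. We instead compare $m_t$ with the gradient clipped at radius $\varepsilon$, whose Lipschitz constant is only $L_\varepsilon$. This clipping occurs only in the Lyapunov function. The kinetic energy keeps the steps short, so no tail assumption on the noise is needed.

**A lower bound for every momentum.**

**Theorem 2.** Suppose $N\ge C$. For every $\eta>0$ and $\beta\in[0,1)$, there is an instance on which, almost surely,
$$T_\varepsilon\ge c\left(\frac N\gamma+\kappa N+\sigma_1^2M\right).$$

The proof is in Appendix B.2.

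Hence Theorem 1 is tight for fixed $\theta$ and $\delta$. The term $M$ does not follow from [W, Theorem 2], whose proof initializes the momentum at $\nabla f(w_1)$ and uses the resulting large velocity. We start from rest and steer the iterates onto a helix.

### 4.2 Analysis for light momentum

**An upper bound for SGDM with light momentum.**

**Theorem 3.** If $\mu\ge1/2$ and $\delta\in(0,1]$, then $\mathcal T_\delta(\beta)\le C\kappa(N+M)/\delta$.

The proof is in Appendix C.1. For SGD, it reduces the quartic dependence on $\Delta$ and $1/\delta$ in Li et al. (2023) to quadratic and linear dependence, respectively.

**A lower bound for SGDM with light momentum.** Let
$$\mathcal L=\log\left(e+\delta^{-1}\min\{L_1^2\Delta/L_0,\ \kappa M\}\right).$$
When $L_0>0$, this quantity stays bounded as $\varepsilon\to0$.

**Theorem 4.** Let $\theta,\delta\in(0,1/2]$, $L_0\le L_1^2\Delta$ and $M\ge C_\theta\mathcal L^2$. There is one instance such that, **for all $\eta>0$ and all $\beta$ with $\mu\ge1+\theta$**,
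$$\mathbb P\left(T_\varepsilon>\frac{c_\theta\,\kappa M}{\delta\mathcal L^2}\right)>\delta.$$

The proof is in Appendix C.2.

The instance has a gentle slope and many coordinates that each carry one steep ramp. Occasional noise values push these coordinates up their ramps, and each climb lengthens the slope. When $\mu>1$ and the learning rate is not very small, the slope grows faster on average than SGDM descends it.

Theorems 1–4 together give (1) for $N\ge C$. If one of the two size conditions in Theorem 4 fails, then $M/\mathcal L^2\le C_\theta N$, and Theorem 2 supplies the lower bound.

The same construction shows that warm-up or decay cannot replace momentum.

**Proposition 1.** Let $0<L_0\le L_1^2\Delta$, $\kappa\ge2$, $M\ge C$ and $\delta\in(0,1/2]$. For every deterministic sequence $\eta_t>0$, there is an instance on which the iteration $w_{t+1}=w_t-\eta_tg_t$ satisfies
$$\mathbb P\left(T_\varepsilon>\frac{c\,\kappa M}{\delta\log^2(e+L_1^2\Delta/(\delta L_0))}\right)>\delta.$$

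The proof is in Appendix C.3.

**Separating Adam and SGDM at fixed momentum.** Fix $L_0,\sigma_0>0$ and any $\beta<1$, such as $0.9$. This momentum is light for all small $\varepsilon$. Comparing Theorem 4 with [W, Theorem 5] shows that Adam is then faster by a factor $\tilde\Omega(L_1^2\Delta/L_0)$ with constant probability. This holds even if the learning rate of SGDM is tuned on the instance.

## 5 Can tuned SGDM match Adam under the $(L_0,L_1)$-smooth condition?

It can, whenever the noise is large enough relative to the target accuracy. Taking $\gamma=1/(1+\kappa)$ in Theorem 1 and applying Theorem 2 gives the tuned complexity.

**Corollary 1.** For fixed $\delta\in(0,1)$ and $N\ge C$,
$$\inf_\beta\mathcal T_\delta(\beta)=\Theta\big((1+\kappa)N+\sigma_1^2M\big).$$

Under bounded variance ($\sigma_1=1$), the first term is the minimax rate (2). Tuned SGDM is therefore minimax optimal exactly when
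$$L_1^2\Delta=O\big((L_0+L_1\varepsilon)(1+\sigma_0^2/\varepsilon^2)\big).$$
For $\sigma_0>0$, this holds for all small $\varepsilon$. Without noise it can fail, in agreement with the deterministic separation in [W]. Since batching reduces $\sigma_0^2$, the worst-case advantage of adaptive methods appears only at large batch sizes. This agrees qualitatively with the experiments of Srećković et al. (2025).

The next result uses the criterion that [W] applies to Adam.

**Theorem 5.** Suppose $\delta_\varepsilon:=\sigma_1^2M/((1+\kappa)N)\le1$. Run SGDM with
$$1-\beta=\frac1{1+\kappa},\qquad\eta=\frac{1-\beta}{1400L_\varepsilon},\qquad T=\lceil2800(1+\kappa)N\rceil.$$
On every instance there is an event $\mathcal E$ of probability at least $1-2\delta_\varepsilon$ such that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t=1}^T\|G_t\|\Big]\le3\varepsilon.$$
If $L_0,\sigma_0>0$, then for all sufficiently small $\varepsilon$,
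$$\mathbb E\min_{t\le T}\|G_t\|\le4\varepsilon\qquad\text{with}\qquad T=O\left(\frac{L_0\sigma_0^2\Delta}{\varepsilon^4}\right).$$

The proof is in Appendix D.

For $L_0,\sigma_0>0$ we have $\delta_\varepsilon=O(\varepsilon^2)$. So for these hyperparameters, the infinite expectation in [W, Theorem 4] comes entirely from an event of probability $O(\varepsilon^2)$.

**Remark (On the limitations).** Our upper bounds tune $\eta$ and $\beta$ using the problem parameters, and they rely on $m_0=0$. The instance in Theorem 2 depends on $(\eta,\beta)$. The instance in Theorem 4 does not, but it is high-dimensional and its noise depends on the iterate. We do not resolve the critical window $\mu=1+o(1)$, and we do not claim that Theorem 1 is tight in $\delta$.

## 6 Conclusion

Under non-uniform smoothness, the complexity of SGDM changes abruptly at $(1-\beta)\kappa=2$. With lighter momentum, the penalty $L_1^2\Delta^2/\varepsilon^2$ is multiplied by the noise ratio $\sigma_0^2/\varepsilon^2$. With heavier momentum, that factor disappears and the penalty becomes a lower-order term. For small $\varepsilon$, the worst-case advantage of Adam in this model is an advantage over SGDM with too little momentum.

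## Impact Statement

This work is mathematical, and we foresee no direct societal risk from it.

## A Auxiliary Lemmas

Write $F=f-f^*$ and $\ell(w)=L_0+L_1\|\nabla f(w)\|$. Let $\operatorname{clip}(w)$ be the projection of $\nabla f(w)$ onto the ball of radius $\varepsilon$ about the origin. Symbols introduced inside a proof are local to that proof.

**Lemma 1.** Let Assumption 1 hold and $\|w-w'\|\le1/L_1$. Then:

(a) $f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\frac12\ell(w)\|w'-w\|^2$, and $\ell(w')\le2\ell(w)$.

(b) $\|\nabla f\|^2\le2\ell F$ and $\ell\le2L_0+2L_1^2F$.

(c) $\|\operatorname{clip}(w)-\operatorname{clip}(w')\|\le L_\varepsilon\|w-w'\|$.

Conversely, a $C^2$ function that is bounded below satisfies Assumption 1 if
$$\|\nabla^2f\|\le\ell/2\quad\text{everywhere}.\tag{4}$$

*Proof.* Part (a) follows by applying Assumption 1 along the segment. Taking $w'=w-\nabla f(w)/\ell(w)$ in (a) gives the first claim of (b). That claim reads $(\ell-L_0)^2\le2L_1^2\ell F$, which implies the second.

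For (c), let $s=\max\{\varepsilon,\min(\|\nabla f(w)\|,\|\nabla f(w')\|)\}$. On these two gradients, projection onto the $\varepsilon$-ball equals $\varepsilon/s$ times projection onto the $s$-ball. Projections are nonexpansive. Assumption 1 at the point with the smaller gradient therefore gives the bound $\frac\varepsilon s(L_0+L_1s)\|w-w'\|\le L_\varepsilon\|w-w'\|$.

Under (4), Grönwall's inequality gives $\ell\le\sqrt e\,\ell(w)$ on the segment from $w$ to $w'$. Integrating the Hessian proves the converse. ∎

Condition (4) is preserved under sums of functions of disjoint sets of variables.

Call $U:\mathbb R^d\to[0,\infty)$ a *$K$-model* if it is $C^2$ and $\|\nabla U\|,\|\nabla^2U\|\le K$ everywhere. The next lemma turns a model into an objective satisfying (4), even when $L_0=0$.

**Lemma 2.** For each $K\ge1$ there is $K'$ with the following property. Let $U$ be a $K$-model in any dimension $d$, let $\Gamma>0$, and put $r=K'\Gamma/(L_0+L_1\Gamma)$. There is a positive $C^2$ function $f$ on $\mathbb R\times\mathbb R^d$ satisfying (4), such that $f(0,ry)=\Gamma r(U(y)+2)$ for all $y$, and
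$$\nabla f(0,ry)=(0,\Gamma\nabla U(y))\qquad\text{whenever }\|\nabla U(y)\|\ge1.$$

*Proof.* Let $\tilde U(y)=\min_{y'}\{U(y')+K\|y'-y\|^2\}$ be the Moreau envelope. The inner problem is strongly convex, and its minimizer solves $y=y'+\nabla U(y')/(2K)$. Moreover, $\nabla\tilde U(y)=\nabla U(y')$. Thus $\tilde U$ is $C^2$, with gradient bounded by $K$ and Hessian bounded by $2K$. Taylor's inequality gives
$$\tfrac16\|\nabla U\|^2\le K(U-\tilde U)\le\tfrac12\|\nabla U\|^2.$$
Compose $K(U-\tilde U)$ with a fixed smooth step that is $0$ below $1/8$ and $1$ above $1/6$. The resulting function $\chi$ equals $0$ where $\|\nabla U\|\le1/2$ and $1$ where $\|\nabla U\|\ge1$. Its first two derivatives are bounded in terms of $K$.

Choose $c_K\in(0,1/4]$ with $c_K\|\nabla\chi\|\le1/4$, and set
$$Z(x,y)=U(y)-c_K\big(x-\chi(y)\tanh x\big).$$
Where $\|\nabla U\|\le1/2$ we have $|\partial_xZ|=c_K$. Elsewhere, $\|\nabla_yZ\|\ge1/4$. Hence $c_K\le\|\nabla Z\|\le C_K$, and also $\|\nabla^2Z\|\le C_K$.

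Fix a smooth $\Psi$ with $\Psi'>0$, equal to $e^u$ for $u\le-1$ and to $u+2$ for $u\ge0$. Then $|\Psi''|\le C\Psi'$ and $\Psi'\le C$. So for a suitable $K'$, the function $\bar f=\Psi(Z)$ satisfies
$$\|\nabla^2\bar f\|\le C_K\Psi'(Z)\le\tfrac12K'\min\{1,\|\nabla\bar f\|\}.$$
The function $f(w)=\Gamma r\bar f(w/r)$ has all the stated properties. ∎

## B Proofs for heavy momentum

### B.1 Proof of Theorem 1

Define
$$k=1-\frac\theta2-\frac\gamma2,\qquad b=\frac{\gamma\rho^2}{2-\theta},\qquad a=\Big(1-\frac\theta2\Big)(1-b)=1-\frac\theta2-\frac{\gamma\rho^2}2.$$
Since $\gamma\rho^2/2\le\mu\le1-\theta$, we have
$$0<k\le1-\theta/2,\qquad b\le\min\{1,\gamma\rho^2\},\qquad a\ge\theta/2,\qquad\gamma\sigma_1^2\le3.$$
Let $p(w)=b\nabla f(w)+(1-b)\operatorname{clip}(w)$. The Lyapunov function is
$$V(w,m)=\Delta+F(w)+\frac\eta\gamma\Big(\frac12\|m\|^2-\langle\gamma\nabla f(w)+2kp(w),m\rangle\Big).$$
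Put $V_t=V(w_t,m_t)$, so that $V_0\le2\Delta$. Also put
$$H=2\Delta/\delta,\qquad\Lambda=4L_0+8L_1^2H,\qquad\tau=\min\{t:V_t>H\}.$$
The bound on $\eta$ gives
$$\eta\sigma_1^2\Lambda\le\tfrac\theta{700}(12+16)=\tfrac\theta{25}.\tag{5}$$

**Localization.** Suppose $\ell(w)\le\Lambda$. We have $(\gamma+2b)^2\le6\gamma\sigma_1^2$. By Lemma 1(b), (5) and $N\ge1$,
$$\frac\eta\gamma\|\gamma\nabla f+2kp\|^2\le12\eta\sigma_1^2\|\nabla f\|^2+\frac{8\eta\varepsilon^2}\gamma\le\frac F2+\Delta.$$
Young's inequality then gives, for every $m$,
$$V(w,m)\ge\frac{F(w)}2+\frac\eta{4\gamma}\|m\|^2.\tag{6}$$

Initially $\ell(w_0)\le\Lambda$. If $\ell(w_t)\le\Lambda$ and $V_t\le H$, then (6) gives $F(w_t)\le2H$ and $\|\eta m_t\|^2\le4\eta H\le L_1^{-2}$. By Lemma 1, $\ell(w_t)\le\Lambda/2$ and $\ell(w_{t+1})\le\Lambda$. Induction shows that, for $1\le t\le\tau$,
$$\ell(w_t)\le\Lambda,\qquad V_t\ge0,\qquad\|w_t-w_{t-1}\|\le1/L_1.$$

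**Analysis for the position update.** Fix $1\le t\le\tau$, and write $m=m_{t-1}$ and $p_t=p(w_t)$. Assumption 1 and Lemma 1(c) give $\|p_t-p_{t-1}\|\le(b\Lambda+L_\varepsilon)\eta\|m\|$. Together with Lemma 1(a), this yields
$$
\begin{aligned}
\Delta+F(w_t)+\frac\eta\gamma\Big(\frac12\|m\|^2-2k\langle p_t,m\rangle\Big)
&\le V_{t-1}+\eta^2\Big(\frac\Lambda2+\frac{2(b\Lambda+L_\varepsilon)}\gamma\Big)\|m\|^2\\
&\le V_{t-1}+\frac{\eta\theta}2\|m\|^2.
\end{aligned}\tag{7}
$$
The last step uses $b\le\gamma\rho^2$, (5), and $\eta L_\varepsilon/\gamma\le\theta/700$.

**Analysis for the momentum update.** Completing the square and using Assumption 2,
$$\mathbb E_t\Big[\frac12\|m_t\|^2-\gamma\langle G_t,m_t\rangle\Big]\le\frac{\beta^2}2\|m\|^2+\frac{\gamma^2}2\big(\sigma_0^2+(\rho^2-1)\|G_t\|^2\big).$$
Also $\mathbb E_tm_t=\beta m+\gamma G_t$. Combining these facts with (7) gives
$$
\begin{aligned}
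\frac{\mathbb E_tV_t-V_{t-1}}\eta
&\le-k\|m\|^2+2k\langle p_t,m-G_t\rangle+\frac\gamma2\big(\sigma_0^2+(\rho^2-1)\|G_t\|^2\big)\\
&\le k\|G_t-p_t\|^2-a\|G_t\|^2+\frac{\gamma\sigma_0^2}2\\
&\le a\big((\|G_t\|-\varepsilon)_+^2-\|G_t\|^2\big)+\frac{\gamma\sigma_0^2}2.
\end{aligned}\tag{8}
$$
The second line maximizes over $m$. The third uses $\|G_t-p_t\|=(1-b)(\|G_t\|-\varepsilon)_+$ and $k(1-b)^2\le a$.

Since $a\varepsilon^2-\gamma\sigma_0^2/2=(1-\theta/2-\mu)\varepsilon^2\ge\theta\varepsilon^2/2$, we conclude that
$$\mathbb E_tV_t\le V_{t-1}-\frac{\eta\theta\varepsilon^2}2-2a\eta\varepsilon(\|G_t\|-\varepsilon)\qquad\text{on }\{t\le\tau\}.\tag{9}$$

**Stopping.** Let $\tau'=\min\{\tau,T_\varepsilon-1,T\}$. The event $\{t\le\tau'\}$ is determined before the $t$-th oracle call, and $\|G_t\|\ge\varepsilon$ on it. Summing (9) gives
$$\mathbb E\big[V_{\tau'}+\eta\theta\varepsilon^2\tau'/2\big]\le2\Delta.$$
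The quantity in brackets is nonnegative. If $T_\varepsilon>T$, then $\tau'=\tau$ or $\tau'=T$, and in either case the quantity is at least $H$. Markov's inequality gives $\mathbb P(T_\varepsilon>T)\le2\Delta/H=\delta$. ∎

### B.2 Proof of Theorem 2

We first construct models and then apply Lemma 2.

**Lemma 3.** There is an absolute constant $K$ such that the following holds for all $\eta,\beta,T$. In each of the three cases below, there are a $K$-model $U$ and a starting point for which SGDM surely has $\|\nabla U(w_t)\|\ge1$ for all $t\le T$.

(a) For any $\eta$: the gradients are exact, and $U(w_1)\le K(1+T\min\{\eta,\gamma\})$.

(b) For $\eta\ge1$: the gradients are exact, and $U(w_1)\le K$.

(c) For $\eta<1$: the noise is symmetric with norm at most $\sqrt{K/\eta}$, and $U(w_1)\le K$.

*Proof.* Fix a small absolute constant $\alpha_0$. The constant $K$ is chosen last.

**Straight trajectories.** Under the constant gradient $-1$ in one dimension, $x_{t+1}-x_t=\eta(1-\beta^t)\in[\alpha,\eta]$. Start at $0$, and take a function with slope $-1$ up to $\eta T$ that then flattens within unit distance. This proves (a) when $\gamma>\alpha_0\eta$.

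If $\alpha\ge\alpha_0$, take instead $U(x)=1+\sum_{t\le T}\varphi(x-x_t)$. Here $\varphi$ is a fixed smooth function supported in $(-\alpha_0/2,\alpha_0/2)$, with $|\varphi|\le1$ and $\varphi'(0)=-1$. This proves all three parts, so assume $\alpha<\alpha_0$ from now on.

**The helix.** It remains to prove (a) and (b) when $\gamma\le\alpha_0\eta$. (In (b) this inequality is automatic.) Put $\phi=\sqrt\alpha$ and $\nu=\gamma/\phi$. Both are at most $\sqrt{\alpha_0}$. For a curve $h$, define
$$\mathcal Dh(s)=\frac{h(s+\phi)-2h(s)+h(s-\phi)}{\phi^2}+\nu\,\frac{h(s)-h(s-\phi)}\phi.$$
By (3), the points $w_t=h(t\phi)$ are the iterates provided that $h(0)=h(\phi)$ and $\nabla U(w_t)=-\mathcal Dh(t\phi)$.

Let $A_0(s)=2\eta\big(s/\phi-(1-\beta^{s/\phi})/\gamma\big)$. Direct calculation gives
$$A_0(0)=A_0(\phi)=0,\qquad\mathcal DA_0=2,\qquad A_0''(s)=2(\gamma^{-1}\log\beta)^2\beta^{s/\phi}.$$
Hence $A_0\to s^2$ in $C^4[0,6]$ as $\alpha_0\to0$. Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Take $h=(A,Y)$, where
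$$A(s)=A_0(s)+\chi(s-3)(6s-A_0(s)),\qquad Y(s)=2\chi(s-1)(\cos s,\sin s).$$
For small $\alpha_0$, this curve has three properties.

- Its derivatives of orders one to four on $[0,\infty)$ are bounded by absolute constants.
- We have $A'\ge1/4$ on $[1/4,\infty)$.
- We have $\|\mathcal Dh\|\ge1$. Indeed, $\mathcal DA=2$ for $s\le5/2$, while $\mathcal DY=-Y+O(\phi+\nu)$ for $s\ge5/2$.

For $x\ge A(1/4)$, let $s\ge1/4$ solve $A(s)=x$. For $y\in\mathbb R^2$, define
$$U(x,y)=P(x)-\langle y-Y(s),\mathcal DY(s)\rangle\,\chi(4-\|y\|),$$
$$P'(x)=-\mathcal DA(s)-\frac{\langle\mathcal DY(s),Y'(s)\rangle}{A'(s)}.$$
For $s\le1/2$, this function is affine with gradient $(-2,0,0)$. Extend it affinely to all smaller $x$. Its first two derivatives are bounded by absolute constants, and differentiation gives $\nabla U(h(s))=-\mathcal Dh(s)$ for $s\ge\phi$. So the iterates follow $h$.

For $s\ge5$, we have $A(s)=6s$ and $P'=-p$, where
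$$p=6\nu+\frac{2\nu\sin\phi}{3\phi}\le7\nu.$$
Each step there lowers $P$ by at most $42\gamma$. Flatten $P$ beyond $\max\{36,6T\phi\}$ and add a constant so that $\inf U=0$. This proves (a).

For (b), note that $\eta\ge1$ implies $\nu\le\phi$. Choose $t_0$ with $t_0\phi\in[5,6]$. For $x\ge6t_0\phi$, replace $P'$ by $-p\cos(2\pi x/(6\phi))$. This leaves the gradient at every iterate unchanged. The new $P$ is $C^2$. On this half-line it is bounded and satisfies $|P''|\le8$. Adding a constant proves (b).

**Noise.** Let $h_0=0$, $h_1=1$ and $h_{j+1}=(1+\beta-\alpha)h_j-\beta h_{j-1}$. We claim that, for an absolute $c_0>0$, some $n$ with $n\min\{\eta,\gamma\}\le2$ satisfies
$$c_0\eta\le\alpha^2\sum_{j\le n}h_j^2\le\alpha^2\sum_{j\ge1}h_j^2=\frac{\eta(1+\beta)}{2+2\beta-\alpha}\le\eta.\tag{10}$$
The equality is the Yule–Walker formula for the variance of a stable AR(2) process. For the first inequality there are two cases.

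Suppose $\gamma>\alpha_0\eta$, and take $n=\lfloor1/(2\eta)\rfloor+1$. Summing the recursion gives $h_{j+1}=\beta h_j+1-\alpha\sum_{i\le j}h_i$. By induction, $(1-\beta^j)/(2\gamma)\le h_j\le1/\gamma$ for $j\le n$. Thus $h_j\ge(1-e^{-\alpha_0/4})/(2\gamma)$ for $n/2\le j\le n$, which gives (10).

Suppose $\gamma\le\alpha_0\eta$, and take $n=\lfloor1/(2\gamma)\rfloor$. Now
$$h_j=\beta^{(j-1)/2}\frac{\sin j\omega}{\sin\omega},\qquad\text{where}\quad4\sqrt\beta\sin^2\frac\omega2=\alpha-(1-\sqrt\beta)^2.$$
For small $\alpha_0$, we have $\phi/2\le\sin\omega\le2\phi$ and $\beta^n\ge1/2$. Also $\sum_{j\le n}\sin^2j\omega\ge n/2-1/(2\sin\omega)\ge n/4$. Hence $\sum_{j\le n}h_j^2\ge n/(32\alpha)$, which again gives (10).

Take the model from (a) with horizon $n$. Add a block $v\in\mathbb R^T$, started at zero. Its objective is a fixed smooth nonnegative function of $\|v\|^2$ that equals $\|v\|^2/2$ for $\|v\|^2\le1/c_0$ and is eventually constant.

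At step $t$, add the noise $\pm(c_0\eta)^{-1/2}$ to coordinate $t$ of this block. The oracle can recover $t$, because the last nonzero coordinate of $v_t$ has index $t-1$ (and $v_1=0$). By (3) and (10),
$$\|v_t\|^2=\frac{\alpha^2}{c_0\eta}\sum_{j<t}h_j^2\le\frac1{c_0},$$
and $\|v_t\|\ge1$ for $t>n$. The first block keeps the gradient norm at least $1$ until time $n$, and the second does so afterwards. This proves (c). ∎

*Proof of Theorem 2.* For $\Gamma\ge\varepsilon$, apply Lemma 3 with learning rate $\bar\eta=\eta(L_0+L_1\Gamma)/K'$, and lift the model by Lemma 2. Multiply the noise by $\Gamma$, and switch it off wherever $\|\nabla f\|<\Gamma$.

If $y_t$ are the model's iterates, induction shows that SGDM on $f$ with learning rate $\eta$ has iterates $(0,ry_t)$. So $\|G_t\|\ge\Gamma$ for $t\le T$. The initial gap is at most
$$\frac{K'\Gamma^2(U(y_1)+2)}{L_0+L_1\Gamma}.$$

Put $K''=K'(K+2)$ and assume $N\ge2K''$. Part (a) with $\Gamma=\varepsilon$ gives an instance with
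$$T_\varepsilon\ge c\max\left\{\frac N\gamma,\frac\Delta{\eta\varepsilon^2}\right\}.\tag{11}$$

Next let $\Gamma$ be either $\varepsilon$ or $\max\{\varepsilon,L_1\Delta/K''\}$. For both choices, parts (b) and (c) give an initial gap of at most $\Delta$. Suppose that, for one of them,
$$\bar\eta\,(1+\rho^2+\sigma_0^2/\Gamma^2)\ge K+1.$$
Then either (b) applies, or the noise in (c) satisfies Assumption 2. In both cases $T$ can be arbitrarily large, and we are done.

Otherwise, $\eta(1+\kappa)L_\varepsilon\le C$ and $\eta\sigma_1^2L_1^2\Delta\le C$. Substituting these bounds in (11) completes the proof. ∎

## C Proofs for light momentum

### C.1 Proof of Theorem 3

Increasing $L_1$ preserves Assumption 1. So we may assume $L_0\le L_1^2\Delta$, at the cost of replacing $M$ by at most $\max\{M,N\}$. Rescale so that $L_1=\Delta=1$. Take $\eta=c_0\delta/\kappa$, where $c_0$ is a small absolute constant. Since $\gamma\kappa\ge1$, we have $\eta/\gamma\le c_0$.

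The usual auxiliary sequence $u_t=w_t-\frac{\beta\eta}\gamma m_{t-1}$ satisfies $u_{t+1}=u_t-\eta g_t$. Call step $t$ *regular* if
$$\|G_t\|\ge\varepsilon,\qquad F(u_t)\le3,\qquad\|u_t-w_t\|\le1,\qquad\eta\sum_{s<t}\|G_s\|^2\le6.$$
Let $n+1$ be the first step that is not regular. Then $n\le6/(\eta\varepsilon^2)+1$. For $t\le n$, Lemma 1 gives $\ell(u_t)\le8$ and $\|G_t\|\le16$. Hence $\eta\sum_{t\le n}\|G_t\|^2\le7$.

The variables $\xi_t=(g_t-G_t)\mathbf 1_{t\le n}$ are martingale differences, and $\mathbb E\sum_t\|\xi_t\|^2\le7\kappa/\eta$. Put $e_t=\sum_{s\le t}\beta^{t-s}\xi_s$. Summation by parts gives $\|e_t\|\le2\max_j\|\sum_{s\le j}\xi_s\|$. By orthogonality and Doob's inequality, each of
$$\sum_t\|\xi_t\|^2,\qquad\gamma\sum_t\|e_t\|^2,\qquad\max_t\|e_t\|^2,\qquad\Big|\sum_t\langle\nabla f(u_t),\xi_t\rangle\Big|^2$$
has expectation at most $C\kappa/\eta$. So with probability at least $1-\delta$, all four are at most $C\kappa/(\eta\delta)=Cc_0/\eta^2$. We work on this event.

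For $t\le n$,
$$u_{t+1}-w_{t+1}=-\beta\eta\Big(\sum_{s\le t}\beta^{t-s}G_s+e_t\Big).$$
Both this vector and $\eta g_t$ have norm at most $16c_0+\sqrt{Cc_0}\le1$. Young's convolution inequality also gives
$$\eta\sum_{t\le n}\|u_t-w_t\|^2\le2\eta^3\Big(\frac7{\gamma^2\eta}+\frac{Cc_0}{\gamma\eta^2}\Big)=O(c_0^2).$$
Now sum Lemma 1(a) along $u_t$, using $\langle\nabla f(u_t),G_t\rangle\ge\frac12\|G_t\|^2-32\|u_t-w_t\|^2$. This gives
$$
\begin{aligned}
F(u_{n+1})+\frac\eta2\sum_{t\le n}\|G_t\|^2
&\le1+\sum_{t\le n}\Big(32\eta\|u_t-w_t\|^2-\eta\langle\nabla f(u_t),\xi_t\rangle+4\eta^2\|g_t\|^2\Big)\\
&\le1+O(\sqrt{c_0})\le3.
\end{aligned}
$$
So step $n+1$ satisfies the last three conditions of regularity, and it must violate the first. Therefore $T_\varepsilon\le n+1\le C\kappa(N+M)/\delta$. ∎

### C.2 Proof of Theorem 4

We may assume $\kappa\ge2$, since otherwise no $\beta$ qualifies. Choose $\vartheta\in(0,1/2)$, depending only on $\theta$, such that
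$$\vartheta+(1+\theta)^{-1/2}\le(1-\vartheta)^2.\tag{12}$$
Let $c_1\in(0,1)$ be small in terms of $\theta$. The constant $C_\theta$ in the theorem is chosen after $c_1$. Put
$$\lambda=c_1L_1,\qquad E=\frac{\vartheta\Delta}{16\delta},\qquad x_*=\frac{\kappa^2M\Delta}{\delta\varepsilon},\qquad\varepsilon_0=\frac{c_1L_0}{L_1}+\frac\Delta{x_*},$$
$$W=\frac4{\vartheta\lambda}\log\Big(e+\frac{\lambda E}{\varepsilon_0}\Big),\qquad\eta_*=\frac{W^2}{\vartheta^2\kappa E},\qquad T=\Big\lfloor\frac\Delta{4\eta_*\varepsilon^2}\Big\rfloor.$$
For $M\ge c_1^{-2}$, these definitions give
$$\Delta/x_*\le\varepsilon\le\lambda\Delta,\qquad\varepsilon_0\le2\lambda\Delta,\qquad1/\lambda\le W\le8\mathcal L/(\vartheta\lambda).$$
Consequently $T\le\kappa M/\delta$ and $T+1>c_\theta\kappa M/(\delta\mathcal L^2)$. It suffices to show that $\mathbb P(T_\varepsilon>T)>\delta$.

**The ramps.** Let $B=\log(1+E/(W\varepsilon_0))$. Choose a smooth $h:\mathbb R\to[0,B]$ that is supported in $[0,W]$, equals $B$ on $[\vartheta W/2,W-\vartheta W/2]$, and has $|h'|\le4B/(\vartheta W)\le\lambda$.

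Let $S$ be the even function with $S(0)=0$ and $S'=\varepsilon_0(e^h-1)$ on $[0,\infty)$. It is constant on $[W,\infty)$, and
$$|S'|\le E/W,\qquad S(W)\ge(1-\vartheta)E,\qquad|S''|\le\lambda(\varepsilon_0+|S'|).$$
For $y\ge0$, let $m=\max_{[0,y]}S'$. Integrating $(S'^2)'$ gives $m^2\le2\lambda(\varepsilon_0+m)S(y)$. It follows that $S'^2\le4\lambda\varepsilon_0S+4\lambda^2S^2$.

Choose an integer $d\ge4\varepsilon x_*/E$, and set $R(y)=\Delta/2+\sum_{i=1}^dS(y^{(i)})$ for $y\in\mathbb R^d$. Since $\varepsilon_0\le4\lambda R$, the bounds above give
$$\|\nabla R\|\le5\lambda R,\qquad\|\nabla^2R\|\le\lambda(\varepsilon_0+\|\nabla R\|).\tag{13}$$

**The main block.** Fix a smooth $\varphi$ with $\varphi'>0$, equal to $v$ for $v\le1$ and to $e^v$ for $v\ge2$. Put $X(x)=\varepsilon x_*\varphi(x/x_*)$. Then $X'$ is within absolute constant factors of $\varepsilon+X_+/x_*$, and $|X''|\le C\lambda X'$.

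Fix a smooth $\psi$ with $\psi'<0$, equal to $1-u$ for $u\le1-\vartheta$ and to $\vartheta/u$ for $u\ge2$. Define
$$f_1(x,y)=R(y)\,\psi(u),\qquad u=X(x)/R(y).$$
This function is positive, and $f_1(0,0)=\Delta/2$. On the region
$$\Omega=\{(x,y):x\le x_*,\ \varepsilon x\le(1-\vartheta)R(y)\},$$
its gradient is $(-\varepsilon,\nabla R)$, which has norm at least $\varepsilon$.

We now verify (4). In this verification, $C$ may depend on $\vartheta$ but not on $c_1$. With $Q=\psi-u\psi'$ and $\zeta=(X',-u\nabla R)$, we have
$$\nabla f_1=(\psi'X',Q\nabla R),\qquad\nabla^2f_1=\frac{\psi''}R\zeta\zeta^\top+\operatorname{diag}(\psi'X'',Q\nabla^2R).$$
We bound the three terms of the Hessian in turn.

- The first vanishes for $u\le1/2$. For $u\ge1/2$, we have $|\psi''|\le C|\psi'|/(1+u)$ and $|\psi'|\|\zeta\|\le\|\nabla f_1\|$. Its norm is therefore at most $C\|\nabla f_1\|\big(X'/(R+X)+\|\nabla R\|/R\big)\le C\lambda\|\nabla f_1\|$.
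- The second satisfies $|\psi'X''|\le C\lambda\|\nabla f_1\|$.
- By (13), the third has norm at most $\lambda\|\nabla f_1\|+\lambda Q\varepsilon_0$. We have $0<Q\le C$ and $Q\le C(1+u_+)|\psi'|$. Also $(1+u_+)\Delta/x_*\le\varepsilon+2X_+/x_*\le CX'$. Thus $\lambda Q\varepsilon_0\le Cc_1^2L_0+C\lambda\|\nabla f_1\|$.

In total, $\|\nabla^2f_1\|\le Cc_1(L_0+L_1\|\nabla f_1\|)$. A small enough $c_1$ gives (4).

**Two auxiliary blocks.** The first, called the *guard*, handles very large learning rates. Apply Lemma 2 with $\Gamma=\varepsilon$ to the model $U(v)=2\sqrt{1+\|v\|^2}$, whose coordinates are indexed by $0,\dots,T$. Start the model at the unit vector in coordinate $0$, and call the lifted function $f_2$. Here $r=K'\varepsilon/L_\varepsilon$. The initial gap of $f_2$ is at most $5K'\Delta/N\le\Delta/2$, because $N\ge\sqrt M$ is large.

The second, called the *clock*, consists of $T$ coordinates on which the objective does not depend. The objective is $f=f_1+f_2$, and the main block and the clock start at zero. This function satisfies (4) and has initial gap at most $\Delta$.

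**The oracle.** There is no noise where $\|\nabla f\|<\varepsilon$. Elsewhere, the oracle sets $t$ to one plus the index of the last nonzero clock coordinate, with $t=1$ if there is none. It adds independent noises $\pm\iota$, where $\iota=\sqrt\vartheta\,\varepsilon$, to coordinate $t$ of the clock and of the guard.

Along a run, this $t$ is the true time until $T_\varepsilon$. For $t\ge3$, clock coordinates $t-1$ and $t-2$ have absolute values $\alpha\iota$ and $\alpha\iota(1+\beta)$. So the current point determines $\eta$ and $\beta$. From them, the oracle computes
$$J=\frac W\eta+\sqrt{\frac{2E}\alpha},\qquad q=\frac{(1-\vartheta)\kappa\varepsilon^2}{J^2}.$$
It draws a Poisson variable of mean $q$ and selects that many zero coordinates of $y$, or all of them if too few remain. Each selected coordinate receives a *kick* $\pm J$ with an independent uniform sign. At points whose clock admits no valid reading with $t\le T$, the oracle adds no noise.

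This oracle is a fixed function of the point and the seed. Its noise is symmetric, with variance at most $2\iota^2+qJ^2\le\kappa\varepsilon^2$. So Assumption 2 holds.

**Very large and very small learning rates.** Suppose $\alpha\iota\ge r$. At each step the guard receives a fresh coordinate of size $\alpha\iota$. By induction, its model iterates satisfy $\|v_t\|\ge1$, and hence $\|\nabla U(v_t)\|\ge1$. So $T_\varepsilon>T$ surely.

We may therefore assume $\alpha\iota<r$. Then
$$\alpha\varepsilon^2\le\frac{K'\Delta}{\sqrt\vartheta N}\le\frac\Delta{128}.$$
It remains to keep the main block in $\Omega$ up to time $T$. If its first $t\le T$ iterates lie in $\Omega$, then
$$\varepsilon x_{t+1}=\eta\varepsilon^2\sum_{j=1}^t(1-\beta^j).\tag{14}$$
Since $\eta\le\alpha\kappa$, this gives $x_{t+1}\le x_*$. If $\eta<\eta_*$, it also gives $\varepsilon x_{t+1}\le\Delta/4\le(1-\vartheta)R$, so the iterates surely stay in $\Omega$.

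**The remaining learning rates.** Suppose $\eta\ge\eta_*$. Then $W/\eta\le\vartheta\sqrt{\kappa E/\eta}$, and $2E/\alpha=\kappa E/(\mu\eta)$. By (12), $J\le(1-\vartheta)^2\sqrt{\kappa E/\eta}$. Equivalently,
$$(1-\vartheta)^3Eq\ge\eta\varepsilon^2.\tag{15}$$

While the iterates lie in $\Omega$, each coordinate of $y$ follows (3) for the function $S$. Consider a kicked coordinate. By symmetry, take its successive positions to be $s_0=0$, $s_1=\alpha J=\gamma W+\sqrt{2\alpha E}$, and so on. Summing (3) shows that, as long as $s_j<W$,
$$s_{j+1}-s_j=s_1-\gamma s_j-\alpha\sum_{i=1}^jS'(s_i)\ge\frac{\alpha E}W(A-j),\qquad A:=W\sqrt{\frac2{\alpha E}}.$$
These lower bounds are positive for $0\le j<\lceil A\rceil$, and their sum over that range is at least $\alpha EA^2/(2W)=W$. The coordinate therefore increases until it reaches $W$, within $\lceil A\rceil$ steps. It then stays in $[W,\infty)$, where the gradient vanishes. In particular, it is never kicked twice.

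Put $D=\lceil A\rceil+1$, and let $\Pi_j$ be the sum of the first $j$ Poisson draws. Kicks begin at step $3$, so
$$R(y_{t+1})\ge\frac\Delta2+(1-\vartheta)E\min\{d,\Pi_{(t-D)_+}\}.\tag{16}$$
On the other hand, (14) and $1-\beta^j\le\min\{1,\gamma j\}$ give
$$\varepsilon x_{t+1}\le\alpha\varepsilon^2D^2+\eta\varepsilon^2(t-D)_+\le\frac\Delta8+\eta\varepsilon^2(t-D)_+.\tag{17}$$
The last step uses $\alpha\varepsilon^2D^2\le4\varepsilon^2W^2/E+8\alpha\varepsilon^2$ and $M\ge C_\theta\mathcal L^2$.

Since $1-e^{-\vartheta}\ge\vartheta(1-\vartheta)$, the process $\exp\{\vartheta((1-\vartheta)qj-\Pi_j)\}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\vartheta\Delta/(8E)}=1-e^{-2\delta}>\delta$,
$$\Pi_j\ge(1-\vartheta)qj-\frac\Delta{8E}\qquad\text{for all }j.$$

Work on this event. If the minimum in (16) equals $d$, then $(1-\vartheta)R(y_{t+1})\ge\varepsilon x_*\ge\varepsilon x_{t+1}$ by the choice of $d$. Otherwise, (15)–(17) give
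$$(1-\vartheta)R(y_{t+1})\ge\frac\Delta8+(1-\vartheta)^3Eq\,(t-D)_+\ge\varepsilon x_{t+1}.$$
In both cases the next iterate lies in $\Omega$. By induction, $T_\varepsilon>T$. ∎

### C.3 Proof of Proposition 1

Use the main block and the clock from Appendix C.2 with $\theta=1/2$. The verification of (4) used the value of $x_*$ only through $x_*\ge\Delta/\varepsilon$. We may therefore take
$$x_*=\frac\Delta\varepsilon+\varepsilon\sum_{t\le\kappa M/\delta}\eta_t,$$
and define the other parameters from it as before. Because $L_0>0$, we have $W\le CL_1^{-1}\log(e+L_1^2\Delta/(\delta L_0))$, whatever the schedule.

The clock tells the oracle $t$, and hence $\eta_t$. If $\eta_t<\eta_*$, the oracle makes no kicks. Such steps increase $\varepsilon x$ by at most $\Delta/8$ in total up to time $T/2$.

If $\eta_t\ge\eta_*$, the oracle makes a Poisson number of kicks of size $J_t=W/\eta_t$, with mean $q_t=(1-\vartheta)\kappa\varepsilon^2/J_t^2$. Each kick reaches the top of its ramp in one step. Also $J_t\le\vartheta\sqrt{\kappa E/\eta_t}$, so (15) holds for $q_t$ and $\eta_t$.

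Set $q_t=0$ at the other steps, and let $\Pi_t$ be the sum of the Poisson draws up to step $t$. While the iterates stay in $\Omega$ and $t\le T/2$,
$$R(y_{t+1})\ge\frac\Delta2+(1-\vartheta)E\min\{d,\Pi_t\},\qquad\varepsilon x_{t+1}\le\frac\Delta8+(1-\vartheta)^3E\sum_{j\le t}q_j.$$
Ville's inequality gives $\Pi_t\ge(1-\vartheta)\sum_{j\le t}q_j-\Delta/(8E)$ for all $t$, with probability greater than $\delta$. On this event, the induction of Appendix C.2 gives $T_\varepsilon>\lfloor T/2\rfloor+1$, which proves the claim. ∎

## D Proofs for Section 5

*Proof of Theorem 5.* The hyperparameters satisfy the conditions on $\mu$ and $\eta$ in Theorem 1, with $\theta=1/2$ and $\delta=\delta_\varepsilon$. We use the notation of Appendix B.1 and set $\mathcal E=\{\tau>T\}$. Note that $2\Delta\le\eta\varepsilon^2T\le3\Delta$.

By (8), $\mathbb E_tV_t\le V_{t-1}+\eta\varepsilon^2/2$ on $\{t\le\tau\}$. Hence $\mathbb EV_{\tau\wedge T}\le4\Delta$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le4\Delta/H=2\delta_\varepsilon$.

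Next, sum (9) up to $\tau\wedge T$ and use $a\ge1/4$. This gives
$$\mathbb E\sum_{t\le\tau\wedge T}\|G_t\|\le\varepsilon T+\frac{4\Delta}{\eta\varepsilon}\le3\varepsilon T,$$
which proves the first claim.

On $\mathcal E^c$, bound the minimum gradient norm by $\|G_1\|$. Lemma 1(b) gives $\|G_1\|\le2\sqrt{L_0\Delta+L_1^2\Delta^2}$. For $L_0,\sigma_0>0$, we also have $\delta_\varepsilon\le\sigma_1^2L_1^2\Delta\varepsilon^2/(L_0\sigma_0^2)$. Therefore
$$\mathbb E\min_{t\le T}\|G_t\|\le3\varepsilon+\frac{4\sigma_1^2L_1^2\Delta\sqrt{L_0\Delta+L_1^2\Delta^2}}{L_0\sigma_0^2}\,\varepsilon^2.$$
The right side is at most $4\varepsilon$ for small $\varepsilon$. Finally, once $\varepsilon\le\min\{L_0/L_1,\sigma_0/\sigma_1\}$, we have $(1+\kappa)N\le4L_0\sigma_0^2\Delta/\varepsilon^4$. This gives the stated bound on $T$. ∎
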